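\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{{\cal F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The optimal rate per pass of matrix-free methods\\ for large sums of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix-free methods for minimizing an average of $N$ strongly convex functions, such as subsampled Inexact Newton methods, are compared by the number of passes over the terms that they need. We determine the best possible rate per pass when $N$ is large compared with the condition number $\kappa$. No randomized method based on values, gradients and Hessian-vector products of the terms can contract the squared error by a factor smaller than $c\kappa/(N\log(N/\kappa))$ per pass. This holds already for quadratic problems, in a dimension that is linear in the number of passes and logarithmic in $N$. A variant of SAGA that keeps the terms in a queue attains this factor up to a constant. It does so globally if $\kappa$ is bounded, and for general $\kappa$ on quadratic problems or near the solution, once $N/\kappa$ exceeds a polylogarithmic threshold. The complexity of the problem is thus obtained with its exact leading constant. Finally, for fixed $\kappa$, a subsampled Inexact Newton method with Hessian sample size $D=N/\log^2N$ and forcing term $D^{-1/2}$ is shown to attain this leading constant locally, but not the optimal factor.
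\end{abstract}

\section{Introduction}
We study the finite sum problem
\be\label{problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\ee
where the Hessians of the terms have their spectrum in $[\lambda_1,\lambda_n]$, $\lambda_1>0$, and $N$ is large compared with $\kappa=\lambda_n/\lambda_1$.

Subsampled Inexact Newton (IN) methods are designed for this situation. They apply the Conjugate Gradient (CG) method to a Newton equation whose matrix is sampled from $D$ terms, and they never form that matrix. Bellavia, Kreji\'c and Krklec Jerinki\'c \cite{bkk} gave rules for the forcing term and for $D$ under which these methods converge superlinearly in the mean square. They also pointed out that second order information is justified only if it yields a faster rate than first order methods do. Their rates are stated per iteration, however, and an iteration becomes more expensive as the forcing term decreases and the sample grows. In their experiments progress is measured against full function evaluations (FEV). One FEV is one pass over the $N$ terms, and one CG step costs $D/N$ FEV. This leaves a basic question open. By what factor can the error be reduced per FEV, and how far from that limit are subsampled IN methods?

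We show that the optimal factor for the squared error is
\be\label{rate}
\rho\asymp\frac{\kappa}{N\log(N/\kappa)}.
\ee
The lower bound, Theorem \ref{thlower}, holds for all randomized methods. They may choose terms and points adaptively, use Hessian-vector products and have unlimited memory. For $p$ FEV the hard problems are quadratics of dimension $O(\kappa(p+\log N))$. Since $n$ FEV are enough to solve any quadratic problem exactly, the dependence on $p$ cannot be improved.

The upper bound is attained by a method that uses only gradients. It is SAGA \cite{saga} with a new sampling rule: the terms wait in a queue, the next term is drawn from near its head, and it is then sent to the back. The method attains (\ref{rate}) globally when $\kappa$ is bounded (Theorem \ref{thglobal}). For general $\kappa$ it attains (\ref{rate}) on quadratic problems, and locally when the Hessians are Lipschitz continuous, provided that $N/\kappa$ exceeds a polylogarithmic threshold (Theorem \ref{thlocal}). Without any such condition its factor is $O(\kappa/N)$. Consequently, the number of FEV needed to reduce the squared error by a factor $\epsilon$ is
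\be\label{leading}
(1+o(1))\,\frac{\log(1/\epsilon)}{\log(N/\kappa)}
\ee
whenever $N/\kappa\to\infty$ and $\log(1/\epsilon)/\log N\to\infty$ (Corollary \ref{corcost}). If only the sum is assumed to be convex, the optimal factor is (\ref{rate}) with $\kappa^2$ in place of $\kappa$, for all $N\geq C\kappa^2$.

The logarithm in (\ref{rate}) has a simple origin. What a method knows about a term is only as accurate as its approximation of the solution was when it last looked at that term, and it looks at one term at a time. With time measured in FEV, this forces the squared error to satisfy an inequality of the form
$$ e(t)\gtrsim\frac{\kappa}{N}\int_0^1 e(t-u)\,du. $$
The corresponding equation is solved by $e(t)=e^{-\ell t}$ when $(e^\ell-1)/\ell\asymp N/\kappa$. To reach this rate the terms must be visited almost cyclically, but with enough randomness to keep the gradient estimate unbiased and its variance small.

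These results also settle the standing of subsampled IN methods. For fixed $\kappa$ the factors per FEV are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Factor per FEV & \\
\hline
IN, $D$ a fixed fraction of $N$ & at least a constant & Section \ref{secin}\\
IN, $D=N/\log^2N$, $\eta=D^{-1/2}$ & $O(\log^2N/N)$ locally & Theorem \ref{thin}\\
IN, any $D\le N/2$ and any $\eta$ & $\Omega(1/N)$ & Theorem \ref{thbatch}\\
SAGA with a queue & $O(1/(N\log N))$ & Theorem \ref{thglobal}\\
Any method & $\Omega(1/(N\log N))$ & Theorem \ref{thlower}\\
\hline
\end{tabular}
\end{center}
Thus a properly tuned IN method has the optimal leading term (\ref{leading}), whereas a Hessian sample proportional to $N$ multiplies the worst-case cost by a factor of order at least $\log N$.

Some limits should be stated. Absolute constants are not optimized, and we report no experiments. For general $\kappa$, outside the setting of Theorem \ref{thlocal}, our bounds on $\rho$ differ by a factor of order $\min\{\kappa,\log(N/\kappa)\}$; this does not affect (\ref{leading}). The lower bounds count evaluations of the terms, so they do not apply to subclasses such as linear models, in which a few evaluations identify a term completely.

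Section 2 presents the method and its global and local analysis. Section 3 contains the lower bounds, and Section 4 treats subsampled IN methods. Three technical lemmas are proved in the Appendix.

\subsection{Related work}
Subsampled Newton methods are analyzed in \cite{byrd,bbn,roosta,bkk}. Hessian averaging \cite{na} gives superlinear convergence per iteration with a fixed sample size, but it works with explicit matrices. The same is true of the recent complexity results \cite{tk,zclz}, in which the whole Hessian of a term has unit cost. In our accounting it costs $n$ evaluations.

The closest earlier work is that of Hannah, Liu, O'Connor and Yin \cite{hannah}. They showed that methods whose steps lie in the span of independently sampled gradients, including ordinary SAGA, need order $\log(1/\epsilon)$ passes, while SVRG \cite{svrg} needs only $O(1+\log(1/\epsilon)/\log(N/\kappa))$. They proved a lower bound of the same order for oblivious linear iterative methods; see also \cite{han} for span methods with a fixed sampling distribution. A constant factor in the cost is a power of $\rho$, so these results give $\rho=(\kappa/N)^{\Theta(1)}$, for restricted classes of methods. Derezi\'nski \cite{svrn} obtained the factor $\tilde O(\kappa/N)$ per outer iteration by combining variance reduction with Newton steps.

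For arbitrary randomized methods, Woodworth and Srebro \cite{ws} proved that $\Omega(N+\sqrt{N\kappa}\log(1/\epsilon))$ gradient or proximal evaluations are needed. Arjevani and Shamir \cite{as} obtained a similar bound for a structured class of second order methods. Such bounds exclude superlinear convergence in high dimension, but for $N\gg\kappa$ they only give $\rho\ge\exp(-O(\sqrt{N/\kappa}))$.

Several ingredients below are known. The gradient estimator is that of SAGA with nonuniform probabilities \cite{saga,qian}, and sampling in proportion to residuals appears in \cite{csiba}. Conditioning a Gaussian matrix on adaptive products is used for a single matrix in \cite{ser,bhsw}. Splitting the variables into blocks is a standard device in finite sum lower bounds \cite{ab,ws}. The new elements are the queue with its position-dependent Lyapunov function, and the renewal inequality for last visits.

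\section{SAGA with a queue}
Throughout, $\|\cdot\|$ is the 2-norm, $x^*$ is the solution of (\ref{problem}), $\log$ is the natural logarithm and $\kappa=\lambda_n/\lambda_1\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. All terms are twice continuously differentiable.

\medskip\noindent
{\bf Assumption A1.} $\lambda_1I\preceq\nabla^2f_i(x)\preceq\lambda_nI$ for all $i$ and $x$.

\medskip\noindent
We also consider the following weaker condition, which allows nonconvex terms.

\medskip\noindent
{\bf Assumption B1.} $\|\nabla^2f_i(x)\|\le\lambda_n$ and $\nabla^2f(x)\succeq\lambda_1I$ for all $i$ and $x$.

\medskip
In one {\em evaluation} a method chooses an index $i$ and vectors $x,v$, and receives $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. One FEV consists of $N$ evaluations. A {\em method} is any measurable rule that makes these choices, and finally returns a point, on the basis of $N,n,\lambda_1,\lambda_n$, a starting point $x^0$, the previous answers and a random seed. The number $p\ge1$ of FEV is always an integer.

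Our method has one parameter $\ell\in[1,N]$. Set $\alpha=\ell/N$, $h=\alpha/\lambda_1$ and
\be\label{pi}
\Pi_j=\frac{1-(1+\alpha j)^{-2}}{1-(1+\ell)^{-2}}\quad(0\le j\le N),\qquad \pi_j=\Pi_j-\Pi_{j-1}.
\ee
The probabilities $\pi_1,\dots,\pi_N$ are decreasing, and the mean value theorem gives
\be\label{pibounds}
\frac1{4\ell^2N}\le\frac{2\alpha}{(1+\alpha j)^3}\le\pi_j\le3\alpha .
\ee
The method stores one gradient $y_i$ per term and an ordering $(i_1,\dots,i_N)$ of the indices, called the queue. Initially $y_i=\nabla f_i(x^0)$ and the queue is a uniformly random permutation.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2.1: $k$-th iteration of Method QS}\\[4pt]
Given $x^k$, the vectors $y_1,\dots,y_N$ and the queue $(i_1,\dots,i_N)$.
\begin{description}
\item[Step 1.] Draw a position $J$, independently of the past, with $P(J=j)=\pi_j$. Set $i=i_J$.
\item[Step 2.] Set $x^{k+1}=x^k-hg^k$, where
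$$ g^k=\frac1N\sum_{l=1}^Ny_l+\frac{\nabla f_i(x^k)-y_i}{N\pi_J}. $$
\item[Step 3.] Replace $y_i$ by $\nabla f_i(x^k)$. Move $i$ to position $N$, and move the indices that were behind it forward by one position.
\end{description}}}
\end{center}
Each iteration uses one gradient, so $x^{(p-1)N}$ is available after $p$ FEV.

\subsection{Global convergence}
We measure the error of a stored gradient with a weight that depends on its position in the queue. The weights come from the next lemma, which is proved in the Appendix.

\begin{lem}\label{weights}
There is an absolute constant $C_1\ge1$ with the following property. If $\alpha\le1/10$ and $\ell^2\le N$, there are $\omega_1,\dots,\omega_N>0$ such that $W_0=0$ and $W_j=\Pi_j\omega_j$ satisfy
\be\label{rec}
W_j-W_{j-1}=\alpha\omega_j+\frac1{\pi_j}\quad(1\le j\le N),
\ee
and $\alpha\sum_j\omega_j\le\omega_N\le C_1e^\ell/\alpha^2$.
\end{lem}

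At iteration $k$ let $u_j=\|y_{i_j}-\nabla f_{i_j}(x^*)\|^2$, and define
$$ \Phi_k=\|x^k-x^*\|^2+\frac{2h^2}{N^2}\sum_{j=1}^N\omega_ju_j. $$
We also write
$$ \delta_i(x)=\|\nabla f_i(x)-\nabla f_i(x^*)\|^2,\qquad \Gamma(x)=\nabla f(x)^T(x-x^*). $$
Under A1 or B1 we have $\Gamma(x)\ge\lambda_1\|x-x^*\|^2$. The expectation given the history up to iteration $k$ is denoted by $E_k$.

\begin{lem}\label{onestep}
Suppose that B1 holds and that $K_0,K\ge\lambda_n$ satisfy
\be\label{cond}
18\ell^3K_0\le N\lambda_1,\qquad 4C_1e^\ell K\le\ell N\lambda_1 .
\ee
Then $\Phi_0\le\kappa\|x^0-x^*\|^2$. Moreover, $E_k\Phi_{k+1}\le(1-\alpha)\Phi_k$ at every iteration at which
\be\label{KK}
\frac1N\sum_i\delta_i(x^k)\le K_0\Gamma(x^k),\qquad \sum_j\pi_j\delta_{i_j}(x^k)\le K\Gamma(x^k).
\ee
\end{lem}

{\em Proof.} The first inequality in (\ref{cond}) implies the hypotheses of Lemma \ref{weights}. That lemma and (\ref{cond}) give
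\be\label{half}
9\ell^2hK_0\le\frac12,\qquad \frac{2h\omega_NK}{N^2}\le\frac{2C_1e^\ell K}{\ell N\lambda_1}\le\frac12 .
\ee
Initially $u_j\le\lambda_n^2\|x^0-x^*\|^2$. Since $\sum_j\omega_j\le\omega_N/\alpha$, we get
$$ \Phi_0\le\Big(1+\frac{\lambda_n^2}{2K\lambda_1}\Big)\|x^0-x^*\|^2\le\kappa\|x^0-x^*\|^2. $$

Now write $\Gamma=\Gamma(x^k)$ and $\delta_i=\delta_i(x^k)$. We have $E_kg^k=\nabla f(x^k)$ and $\|\nabla f(x^k)\|^2\le N^{-1}\sum_i\delta_i$. Bounding the variance of $g^k$ by the second moment of its random part, and using (\ref{pibounds}) and (\ref{KK}), we obtain
$$ E_k\|g^k\|^2\le\|\nabla f(x^k)\|^2+\frac2{N^2}\sum_j\frac{\delta_{i_j}+u_j}{\pi_j}
\le9\ell^2K_0\Gamma+\frac2{N^2}\sum_j\frac{u_j}{\pi_j}. $$
Hence, by (\ref{half}),
\be\label{xstep}
E_k\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac32h\Gamma+\frac{2h^2}{N^2}\sum_j\frac{u_j}{\pi_j}.
\ee
The gradient stored at position $j$ moves to position $j-1$ with probability $\Pi_{j-1}$, stays in place with probability $1-\Pi_j$, and is otherwise discarded. Its expected new weight is therefore
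$$ W_{j-1}+\omega_j-W_j=(1-\alpha)\omega_j-1/\pi_j, $$
by (\ref{rec}). The new gradient enters with weight $\omega_N$. Denoting the updated errors by $u_j^+$, we find
\be\label{tablestep}
E_k\sum_j\omega_ju_j^+\le\sum_j\Big((1-\alpha)\omega_j-\frac1{\pi_j}\Big)u_j+\omega_NK\Gamma .
\ee
Multiply (\ref{tablestep}) by $2h^2/N^2$ and add (\ref{xstep}). The terms $u_j/\pi_j$ cancel, and (\ref{half}) leaves
$$ E_k\Phi_{k+1}\le\|x^k-x^*\|^2-h\Gamma+(1-\alpha)\frac{2h^2}{N^2}\sum_j\omega_ju_j. $$
The claim follows because $h\Gamma\ge\alpha\|x^k-x^*\|^2$. $\Box$

\begin{teo}\label{thglobal}
In each of the following cases $\ell$ can be chosen, as a function of $N$ and $\kappa$, so that for every $p$ the iterate $x$ of Method QS after $p$ FEV satisfies
$$ E\|x-x^*\|^2\le\kappa\,\rho^{\,p-1}\|x^0-x^*\|^2 . $$
\begin{itemize}
\item[a)] A1 holds, $N\ge C\kappa$, and $\displaystyle\rho=\frac{C\kappa}N\min\Big\{1,\frac\kappa{\log(N/\kappa)}\Big\}$.
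\item[b)] B1 holds, $N\ge C\kappa^2$, and $\displaystyle\rho=\frac{C\kappa^2}{N\log(N/\kappa^2)}$.
\end{itemize}
\end{teo}

{\em Proof.} Since $(1-\alpha)^N\le e^{-\ell}$, Lemma \ref{onestep} gives the bound with $\rho=e^{-\ell}$ as soon as (\ref{cond}) holds and (\ref{KK}) holds at all iterations. Let $c_1=1/(120C_1)$.

In case b) we have $\delta_i(x)\le\lambda_n^2\|x-x^*\|^2\le\kappa\lambda_n\Gamma(x)$, so (\ref{KK}) holds with $K_0=K=\kappa\lambda_n$. Put $\nu'=N/\kappa^2$ and $e^\ell=c_1\nu'\log\nu'$. For large $\nu'$ we have $\log\nu'\le\ell\le2\log\nu'$, and (\ref{cond}) follows.

In case a) convexity gives
$$ \delta_i(x)\le\lambda_n(\nabla f_i(x)-\nabla f_i(x^*))^T(x-x^*). $$
Thus (\ref{KK}) holds with $K_0=\lambda_n$ and, by (\ref{pibounds}), with $K=3\ell\lambda_n$. Put $\nu=N/\kappa$. The choice $e^\ell=c_1\nu$ satisfies (\ref{cond}) for large $\nu$ and gives $\rho=C\kappa/N$. If $\kappa<\log\nu$ we use b) instead. In that case $\nu'\ge\nu/\log\nu$ is large and $\log\nu'\ge\frac12\log\nu$. $\Box$

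\subsection{Local convergence}
For large $\kappa$, part a) misses the logarithm in (\ref{rate}). The reason is that the choice $K=3\ell\lambda_n$ allows all the curvature in the direction $x^k-x^*$ to sit at the head of the queue. Near the solution this can be excluded under a standard assumption.

\medskip\noindent
{\bf Assumption A2.} $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L\|x-y\|$ for all $i,x,y$.

\medskip\noindent
Let $H_i=\nabla^2f_i(x^*)$ and $H=\nabla^2f(x^*)$. The next lemma is proved in the Appendix.

\begin{lem}\label{chernoff}
Suppose that A1 holds and $\alpha\le1/10$. For a uniformly random queue, $\sum_j\pi_jH_{i_j}\preceq10H$ with probability at least $1-nN\exp(-N/(3\kappa\ell))$.
\end{lem}

\begin{teo}\label{thlocal}
Suppose that A1 and A2 hold, that
$$ N\ge C\kappa,\qquad N\ge C\kappa\log(N/\kappa)\log(nNp), $$
and that $L\|x^0-x^*\|\le\lambda_1/\sqrt{12\kappa}$. Then $\ell$ can be chosen, as a function of $N$ and $\kappa$, so that with probability at least $5/6$ the iterate $x$ of Method QS after $p$ FEV satisfies
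$$ \|x-x^*\|^2\le12\kappa\Big(\frac{C\kappa}{N\log(N/\kappa)}\Big)^{p-1}\|x^0-x^*\|^2 . $$
For quadratic terms $L=0$, and $x^0$ is arbitrary.
\end{teo}

{\em Proof.} Take $e^\ell=c_1\nu\log\nu$, with $\nu$ and $c_1$ as above. Then (\ref{cond}) holds with $K_0=\lambda_n$ and $K=30\lambda_n$.

Call a queue good if $\sum_j\pi_jH_{i_j}\preceq10H$. At each iteration the queue is uniformly distributed, because it is the initial queue rearranged by an independent permutation of the positions. By Lemma \ref{chernoff} and $\ell\le2\log\nu$, the first $pN$ queues are all good with probability at least $11/12$.

Let $e=x-x^*$ satisfy $L\|e\|\le\lambda_1$. Then $\nabla f_i(x)-\nabla f_i(x^*)=\tilde H_ie$, where the mean Hessian $\tilde H_i$ along the segment satisfies $\|\tilde H_i-H_i\|\le\lambda_1/2$. Hence $\frac12H_i\preceq\tilde H_i\preceq\frac32H_i$, and
$$ \delta_i(x)\le\tfrac32\lambda_ne^TH_ie,\qquad\Gamma(x)\ge\tfrac12e^THe. $$
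So (\ref{KK}) holds with the above constants whenever the queue is good and $L\|x^k-x^*\|\le\lambda_1$.

Let $\tau$ be the first iteration at which one of these two conditions fails. By Lemma \ref{onestep}, $(1-\alpha)^{-\min\{k,\tau\}}\Phi_{\min\{k,\tau\}}$ is a nonnegative supermartingale. With probability at least $11/12$ it never exceeds $12\kappa\|x^0-x^*\|^2$. On this event the condition on $x^0$ shows that $\tau$ can only be caused by a queue that is not good. Therefore, with probability at least $5/6$, we have $\tau>(p-1)N$ and the stated bound holds. $\Box$

\section{Lower bounds}
We first analyze a random quadratic model and then embed it in the classes defined by A1 and B1.

\subsection{A random quadratic model}
Call a symmetric $d\times d$ matrix $A$ a GOE matrix if its entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ off it. Its law is invariant under rotations, and $Ay$ has covariance $(\|y\|^2I+yy^T)/d$. By \cite[Theorem II.11]{ds},
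\be\label{goe}
P(\|A\|>2+t)\le2e^{-dt^2/4},\qquad t>0.
\ee

Let $A_1,\dots,A_m$ be independent GOE matrices with average $\bar A$, and let $b$ be a fixed unit vector. For $\gamma>0$ put
$$ H=I+\gamma\bar A,\qquad z^*=H^{-1}b,\qquad\theta=\gamma^2/m. $$
A {\em procedure} tries to find $z^*$ by making visits. In a visit it chooses an index $i$ and two vectors, and receives their products with $A_i$. We give it extra information: at its $q$-th visit to $i$, where $q=\lfloor d/100\rfloor$, the whole matrix $A_i$ is revealed, and $i$ is then called {\em exhausted}.

Let $\F_s$ be generated by the random seed and everything received in the first $s$ visits. If $i$ is exhausted after $s$ visits, let $V_i(s)=\R^d$. Otherwise let $V_i(s)$ be the span of the vectors submitted to $i$ so far; its dimension is at most $2(q-1)$. Let $P_i$ be the orthogonal projector onto $V_i(s)$. The following standard fact is proved in the Appendix.

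\begin{lem}\label{conditioning}
Given $\F_s$, the matrices $A_i-E(A_i|\F_s)$ are independent, and they are distributed as $(I-P_i)\tilde A_i(I-P_i)$, where $\tilde A_i$ is a GOE matrix.
\end{lem}

Let $H_s=E(H|\F_s)$, and let $z_s=H_s^{-1}b$, with $z_s=0$ if $H_s$ is singular. The remaining uncertainty about $z^*$ is measured by
$$ \sigma_s^2=\frac\theta m\sum_{i=1}^m\dist(z_s,V_i(s))^2 . $$
The next lemma says that no small subspace known to the procedure comes closer to $z^*$ than about $\sigma_s$, and that $\sigma_s$ is in turn bounded below by such distances.

\begin{lem}\label{key}
Let $\theta\le10^{-4}$ and $d\ge400$. Fix $s$, and let $V$ be an $\F_s$-measurable subspace of dimension at most $d/50$. With probability at least $1-5e^{-d/25}$ we have $\|H-I\|\le0.03$ and
\be\label{key1}
\dist(z^*,V)^2\ge\frac{\sigma_s^2}{16},
\ee
\be\label{key2}
\sigma_s^2\ge\frac\theta{4m}\sum_{i=1}^m\dist(z^*,V_i(s))^2 .
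\ee
\end{lem}

{\em Proof.} The matrix $\sqrt m\bar A$ is a GOE matrix. By (\ref{goe}), the variable $X=\max\{0,\sqrt m\|\bar A\|-3\}$ satisfies $P(X>0)\le2e^{-d/4}$ and $EX\le e^{-d/4}$. Jensen's inequality gives $\|H_s-I\|\le\sqrt\theta\,(3+E(X|\F_s))$. By Markov's inequality, except with probability $3e^{-d/4}$,
\be\label{near}
\|H-I\|\le0.03,\qquad\|H_s-I\|\le0.04 .
\ee
On this event $\|H^{-1}-I\|\le1/16$, and the vector $r=(H-H_s)z_s$ equals $Hz_s-b$. Hence
\be\label{zstar}
z^*=z_s-H^{-1}r .
\ee

Put $w_i=(I-P_i)z_s$. By Lemma \ref{conditioning}, given $\F_s$ the vector $r$ is a centered Gaussian with covariance
$$ \Sigma=\frac\theta{md}\sum_i\big(\|w_i\|^2(I-P_i)+w_iw_i^T\big). $$
For each $i$, either $w_i=0$ or $\dim V_i(s)\le d/50$. Therefore
$$ \|\Sigma\|\le2\sigma_s^2/d,\qquad0.98\,\sigma_s^2\le\tr\Sigma\le1.01\,\sigma_s^2 . $$
Let $Q$ be the projector onto the orthogonal complement of $V+\spn\{z_s\}$. That sum has dimension at most $d/25$, so
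$$ E(\|Qr\|^2|\F_s)\ge0.98\,\sigma_s^2-\frac d{25}\cdot\frac{2\sigma_s^2}d=0.9\,\sigma_s^2 . $$
Given $\F_s$, both $\|r\|$ and $\|Qr\|$ are Lipschitz functions of a standard Gaussian vector, with constant $\sigma_s\sqrt{2/d}$. Their variances are thus at most $2\sigma_s^2/d$, and $E(\|Qr\||\F_s)\ge0.9\,\sigma_s$. By Gaussian concentration, except with probability $2e^{-d/25}$,
\be\label{conc}
\|Qr\|\ge\sigma_s/2,\qquad\|r\|\le2\sigma_s .
\ee

Suppose that (\ref{near}) and (\ref{conc}) hold. Since $Qz_s=0$, identity (\ref{zstar}) yields
$$ \dist(z^*,V)\ge\|QH^{-1}r\|\ge\|Qr\|-\|r\|/16\ge\sigma_s/4, $$
which is (\ref{key1}). It also yields $\|z_s-z^*\|\le3\sigma_s$, so that
$$ \dist(z_s,V_i(s))^2\ge\tfrac12\dist(z^*,V_i(s))^2-9\sigma_s^2 . $$
Summing over $i$ and using $1+9\theta\le2$ gives (\ref{key2}). $\Box$

\medskip
Combining (\ref{key1}) at the time of the last visit to each index with (\ref{key2}) gives a renewal inequality. It holds path by path, which is why the order of the visits may be adaptive.

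\begin{prop}\label{renewal}
There is an absolute constant $\theta_0>0$ such that the following holds whenever $\gamma\ge1/27$, $\theta\le\theta_0$ and $d\ge400p$. If a procedure makes at most $pm$ visits and returns $z$, then with probability at least $1-15pm\,e^{-d/25}$ we have $\|H-I\|\le0.03$ and
$$ \|z-z^*\|^2\ge\Big(\frac{c\,\theta}{\log(1/\theta)}\Big)^{p+1}. $$
\end{prop}

{\em Proof.} By adding idle visits we may assume that there are exactly $T=pm$ visits. Apply Lemma \ref{key} for $s=0,\dots,T$, with $V=V_i(s)$ if the $s$-th visit goes to an index $i$ that is not exhausted after it, and with $V=\{0\}$ otherwise. Apply it once more with $s=T$ and $V=\spn\{z\}$. All the conclusions hold together with the stated probability. The rest of the proof is deterministic.

Let $U$ be the set of indices that are never exhausted, and let $m'=|U|$. Every other index receives at least $q\ge2p$ visits. Hence $m'\ge m/2$, and the number of visits to $U$ is at most $pm-q(m-m')\le pm'$. Let $t(s)$ be the number of visits to $U$ among the first $s$ visits.

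Define $\ell$ by $e^\ell=1280\,\theta^{-1}\log(1/\theta)$. If $\theta_0$ is small enough, then $2\le\ell\le2\log(1/\theta)$. Since $1/\theta\le729m$, a small $\theta_0$ also ensures $\ell\le m/2\le m'$. Put
$$ \varphi(t)=\exp\big(-\ell(1+t/m')\big). $$
This function is decreasing, and $\varphi(t)\le1$ for $t\ge-m'$. We claim that
\be\label{claim}
\sigma_s^2\ge\varphi(t(s)),\qquad s=0,\dots,T.
\ee

Fix $s$, write $t=t(s)$, and assume (\ref{claim}) at all earlier times. Give each $i\in U$ an integer label $t_i\le t$ as follows. If $i$ has been visited, and its last visit up to time $s$ took place at time $\tau$, let $t_i=t(\tau)\ge1$. The indices not yet visited receive the labels $0,-1,-2,\dots$ in any order. The $m'$ labels are distinct and larger than $-m'$.

If $i$ was last visited at a time $\tau<s$, then $V_i(s)=V_i(\tau)$. By (\ref{key1}) and the induction hypothesis,
\be\label{label}
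\dist(z^*,V_i(s))^2\ge\varphi(t_i)/16 .
\ee
If $i$ has not been visited, the left side is $\|z^*\|^2\ge1/16$, so (\ref{label}) holds again. At most one index of $U$ is left out, namely the one visited at time $s$, and its label is $t$. Thus (\ref{label}) holds for at least $m'-1$ indices with distinct labels not exceeding $t-1$. From (\ref{key2}) we obtain
$$ \sigma_s^2\ge\frac\theta{64m}\sum_{j=1}^{m'-1}\varphi(t-j)
=\frac{\theta\,\varphi(t)}{64m}\sum_{j=1}^{m'-1}e^{\ell j/m'} . $$
Comparing the last sum with an integral and using $2\le\ell\le m'$, we see that it is at least $(m'/\ell)(e^{\ell-1}-1)\ge m'e^\ell/(5\ell)$. Therefore
$$ \sigma_s^2\ge\frac{\theta e^\ell}{640\,\ell}\,\varphi(t)\ge\varphi(t), $$
which proves (\ref{claim}).

Finally, $t(T)\le pm'$ and (\ref{key1}) give
$$ \|z-z^*\|^2\ge\sigma_T^2/16\ge e^{-\ell(p+1)}/16\ge(e^{-\ell}/4)^{p+1}. \quad\Box $$

\subsection{Strongly convex terms}
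\begin{teo}\label{thlower}
Let $N\ge C\kappa$ and $n\ge C\kappa(p+\log N)$. For every method that uses at most $p$ FEV there is a problem (\ref{problem}), with quadratic terms satisfying A1, on which the output $x$ satisfies
$$ \|x-x^*\|^2\ge\Big(\frac{c\,\kappa}{N\log(N/\kappa)}\Big)^{p+2}\|x^0-x^*\|^2>0 $$
with probability at least $9/10$.
\end{teo}

{\em Proof.} By translation we may take $x^0=0$. Let $B=\lfloor\kappa\rfloor$ and $d=\lfloor n/B\rfloor$. Split the indices into $B$ groups whose sizes $m_j$ differ by at most one, so that $N/(2B)\le m_j\le2N/B$. Split $x$ into blocks $x_1,\dots,x_B\in\R^d$ and the remaining coordinates. Put
$$ a_j=\frac{m_j(\lambda_n-\lambda_1)}{2N},\qquad\beta_j=\lambda_1+a_j,\qquad\gamma_j=\frac{a_j}{3\beta_j}. $$
Then $\lambda_1/8\le a_j\le\lambda_1$ and $1/27\le\gamma_j\le1/6$. In particular, $\theta_j=\gamma_j^2/m_j$ is within an absolute factor of $\kappa/N$, and $\theta_j\le\theta_0$.

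Let $A_1,\dots,A_N$ be independent GOE matrices. For $i$ in group $j$ define
$$ f_i(x)=\frac{\lambda_1}2\|x\|^2+\frac{\lambda_n-\lambda_1}4\,x_j^T\Big(I+\frac{A_i}3\Big)x_j-\sum_{l=1}^B\beta_l\,b^Tx_l . $$
If all $\|A_i\|\le3$, then A1 holds. By (\ref{goe}) this fails with probability at most $2Ne^{-d/4}$. We run the method in any case, stopping it after $pN$ evaluations.

The function $f$ is separable over the blocks. Its Hessian on block $j$ is $\beta_j(I+\gamma_j\bar A_j)$, where $\bar A_j$ is the average over group $j$. Hence $x_j^*=(I+\gamma_j\bar A_j)^{-1}b$, and the remaining coordinates of $x^*$ vanish. When all $\|A_i\|\le3$, we have $0<\|x^*\|^2\le4B$.

An evaluation of a term of group $j$ at $(x,v)$ is determined by $A_ix_j$ and $A_iv_j$, so it can be simulated by one visit. If the matrices of the other groups are regarded as part of the random seed, the method becomes a procedure for block $j$. Stop this procedure, with output $0$, if it asks for more than $(p+1)m_j$ visits, and apply Proposition \ref{renewal} with $p+1$ in place of $p$. Take a union bound over $j$ and use $d\ge C(p+\log N)$. With probability at least $9/10$, all $\|A_i\|\le3$, and every group that receives at most $(p+1)m_j$ evaluations satisfies
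$$ \|x_j-x_j^*\|^2\ge\Big(\frac{c\,\kappa}{N\log(N/\kappa)}\Big)^{p+2}. $$
There are at most $pN$ evaluations in all. These groups therefore contain at least $N/(p+1)$ indices, and there are at least $B/(2(p+1))$ of them. Sum over them and divide by $\|x^*\|^2\le4B$. The resulting factor $1/(8(p+1))$ is absorbed by decreasing $c$.

The probability $9/10$ refers to the matrices and the seed together. By averaging, it is attained for some fixed choice of the matrices, and this choice necessarily has all $\|A_i\|\le3$. $\Box$

\medskip
Theorems \ref{thglobal} a) and \ref{thlower} give the complexity of (\ref{problem}). Let $p(\epsilon)$ be the least number of FEV with which some method achieves $\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2$ with probability at least $1/2$, on every problem satisfying A1 and in every dimension.

\begin{cor}\label{corcost}
Let $\nu=N/\kappa\ge C$ and $\epsilon\in(0,1)$. Then
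$$ \frac{\log(1/\epsilon)}{\log\nu+\log\log\nu+C}-2\le p(\epsilon)\le
\frac{\log(2\kappa/\epsilon)}{\log\nu+\max\{0,\log\log\nu-\log\kappa\}-C}+2 . $$
In particular (\ref{leading}) holds, and for fixed $\kappa$
$$ p(\epsilon)=\frac{\log(1/\epsilon)}{\log N+\log\log N+O(1)}+O(1). $$
\end{cor}

{\em Proof.} The left inequality is Theorem \ref{thlower}. The right one follows from Theorem \ref{thglobal} a) and Markov's inequality. $\Box$

\subsection{Relaxing the convexity of the terms}
Under B1 a single block is enough, and the result matches Theorem \ref{thglobal} b) in both $N$ and $\kappa$.

\begin{teo}\label{thsmooth}
Let $N\ge C\kappa^2$ and $n\ge C(p+\log N)$. For every method that uses at most $p$ FEV there is a problem (\ref{problem}), with quadratic terms satisfying B1, on which with probability at least $9/10$
$$ \|x-x^*\|^2\ge\Big(\frac{c\,\kappa^2}{N\log(N/\kappa^2)}\Big)^{p+1}\|x^0-x^*\|^2>0 . $$
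\end{teo}

{\em Proof.} Take $x^0=0$, $d=n$, $m=N$, $\gamma=\kappa/18$ and
\be\label{single}
f_i(x)=\frac{3\lambda_1}2\Big(\frac12x^T(I+\gamma A_i)x-b^Tx\Big).
\ee
If $\|A_i\|\le3$, then $\|\nabla^2f_i\|\le\frac32\lambda_1(1+\kappa/6)\le\lambda_n$, because $\kappa\ge2$. If $\|H-I\|\le0.03$, then $\nabla^2f\succeq\lambda_1I$, and $x^*=z^*$ satisfies $\|x^*\|^2\le2$. Apply Proposition \ref{renewal} with $\theta=\kappa^2/(324N)$, and fix the matrices by averaging as before. $\Box$

\section{Subsampled Inexact Newton methods}\label{secin}
We return to the method of \cite{bkk}, with the full gradient and unit steps. At iteration $k$ a set ${\cal D}_k$ of $D$ indices is drawn uniformly at random, and $B_k=D^{-1}\sum_{i\in{\cal D}_k}\nabla^2f_i(x^k)$. CG is started from zero and stopped as soon as
\be\label{in}
B_ks^k=-\nabla f(x^k)+r^k,\qquad\|r^k\|\le\eta\|\nabla f(x^k)\| .
\ee
Then $x^{k+1}=x^k+s^k$. The following estimate is of the same kind as those in \cite{bbn,bkk}. What is new is its comparison with the lower bound.

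\begin{teo}\label{thin}
Suppose that A1 and A2 hold, $14\kappa^2\le D\le N$, $\eta=D^{-1/2}$ and $L\|x^0-x^*\|\le\lambda_n/\sqrt D$. Then each iteration costs at most
$$ 1+\frac DN\Big\lceil\frac{\sqrt\kappa}2\log\big(2\sqrt{\kappa D}\big)\Big\rceil $$
FEV, and there is an event $\cal E$ of probability at least $1-14\kappa^2/D$ such that
$$ E\big(\|x^k-x^*\|^2\,{\bf 1}_{\cal E}\big)\le(7\kappa^2/D)^k\|x^0-x^*\|^2\qquad\mbox{for all }k. $$
\end{teo}

{\em Proof.} The relative residual of CG after $j$ steps is at most $2\sqrt\kappa\,e^{-2j/\sqrt\kappa}$, which gives the cost. Put $e^k=x^k-x^*$. By (\ref{in}),
$$ B_ke^{k+1}=\big(B_k-\nabla^2f(x^k)\big)e^k+\big(\nabla^2f(x^k)e^k-\nabla f(x^k)\big)+r^k . $$
Suppose that $L\|e^k\|\le\lambda_n/\sqrt D$. The conditional root mean squares of the three terms on the right are at most $1$, $1/2$ and $1$ times $\lambda_n\|e^k\|/\sqrt D$. Since $B_k\succeq\lambda_1I$, it follows that $E_k\|e^{k+1}\|^2\le(7\kappa^2/D)\|e^k\|^2$.

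Let ${\cal E}_k$ be the event that $L\|e^j\|\le\lambda_n/\sqrt D$ for all $j\le k$. By induction,
$$ E(\|e^{k+1}\|^2{\bf 1}_{{\cal E}_k})\le(7\kappa^2/D)^{k+1}\|e^0\|^2. $$
Markov's inequality gives $P({\cal E}_k\setminus{\cal E}_{k+1})\le(7\kappa^2/D)^{k+1}$. Take ${\cal E}=\bigcap_k{\cal E}_k$. $\Box$

\medskip
Fix $\kappa$ and choose $D=\lceil N/\log^2N\rceil$. An iteration then costs $1+O(1/\log N)$ FEV, and the factor per FEV is $O(\log^2N/N)$. The number of FEV needed for accuracy $\epsilon$ is at most
$$ \frac{\log(1/\epsilon)}{\log N-2\log\log N-O(1)}+O(1). $$
The hard problems of Theorem \ref{thlower} are quadratic, so they satisfy the hypotheses of Theorem \ref{thin} from any starting point. Hence no method improves on the leading term of this cost.

The situation is different if $D\ge\beta N$ for a fixed $\beta\in(0,1]$, as with the choice $D=0.3N$ used for several of the methods tested in \cite{bkk}. Let all terms be equal to one quadratic. Each gradient or CG step costs at least $\beta$ FEV and raises the Krylov degree of the iterates by at most one. By the classical bound \cite[Theorem 2.1.13]{nesterov}, the worst-case factor per FEV in high dimension is at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2/\beta}$, whatever the forcing terms. This does not improve with $N$.

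It remains to show that tuning cannot close the gap to (\ref{rate}). Call a method a {\em full gradient method} if it works in iterations of the following form and returns its output at the end of an iteration. It chooses a point $x^k$, obtains the values and gradients of all terms at $x^k$, and then makes any number of adaptive evaluations on at most $N/2$ terms. This covers subsampled IN methods with $N_k=N$ and $D_k\le N/2$ in the notation of \cite{bkk}, with arbitrary adaptive forcing terms. A line search is allowed, each trial point being counted as an iteration. It also covers SVRG with at most $N/2$ inner steps.

\begin{teo}\label{thbatch}
Let $N\ge C$ and $n\ge C(p+\log N)$. For every full gradient method that uses at most $p$ FEV there is a problem (\ref{problem}), with quadratic terms satisfying A1, on which with probability at least $9/10$
$$ \|x-x^*\|^2\ge(c/N)^{p+1}\|x^0-x^*\|^2>0 . $$
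\end{teo}

{\em Proof.} Use (\ref{single}) with $x^0=0$, $d=n$, $m=N$ and $\gamma=1/9$. If all $\|A_i\|\le3$, the Hessians of the terms lie between $\lambda_1I$ and $2\lambda_1I$, so A1 holds. We have $q\ge4p$, so at most $N/4$ indices are ever exhausted.

Let $x(s)$ be the point that the method submits after $s$ evaluations, either for the next evaluation or as its output. Apply Lemma \ref{key} for every $s\le pN$ and every $i$, with $V=V_i(s)+\spn\{x(s)\}$ if $i$ is not exhausted at time $s$ and the method has not stopped earlier, and with $V=\{0\}$ otherwise. With probability at least $9/10$ all the conclusions hold and all $\|A_i\|\le3$.

Let $s_k$ be the number of evaluations made before iteration $k$. At least $N/4$ indices are never exhausted and lie outside the subsample of that iteration. For them $V_i(s_{k+1})=V_i(s_k)+\spn\{x^k\}$. Inequality (\ref{key2}) at time $s_{k+1}$ and inequality (\ref{key1}) at time $s_k$ give
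$$ \sigma_{s_{k+1}}^2\ge\frac\theta{4N}\cdot\frac N4\cdot\frac{\sigma_{s_k}^2}{16}=\frac\theta{256}\,\sigma_{s_k}^2 . $$
Also $\sigma_0^2\ge\theta/16$ by (\ref{key2}), and there are at most $p$ iterations. A last use of (\ref{key1}) gives $\|x-x^*\|^2\ge(\theta/256)^{p+1}$, where $\theta=1/(81N)$. Since $\|x^*\|^2\le2$, the claim follows by averaging over the matrices. $\Box$

\section{Appendix}
\noindent
{\bf Proof of Lemma \ref{weights}.} Put $\zeta_j=\alpha/\Pi_j$. By (\ref{pi}),
$$ \zeta_j\le\frac\alpha{1-(1+\alpha j)^{-2}}=\alpha+\frac1{j(2+\alpha j)}\le0.6 . $$
Equation (\ref{rec}) reads $(1-\zeta_j)W_j=W_{j-1}+1/\pi_j$. It therefore defines positive numbers $W_j$ and $\omega_j$, and
$$ \omega_N=W_N=\sum_{j=1}^N\frac1{\pi_j}\prod_{l=j}^N\frac1{1-\zeta_l}. $$
Summing (\ref{rec}) over $j$ gives $\alpha\sum_j\omega_j\le\omega_N$.

On $[0,0.6]$ we have $-\log(1-\zeta)\le\zeta+2\zeta^2$. Moreover,
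$$ \sum_l\zeta_l^2\le2N\alpha^2+\frac12\sum_l l^{-2}\le3 $$
and
$$ \sum_{l=j}^N\zeta_l\le\ell-\alpha j+1+\int_j^\infty\frac{dt}{t(2+\alpha t)}
=\ell-\alpha j+1+\frac12\log\Big(1+\frac2{\alpha j}\Big). $$
Together with (\ref{pibounds}) this gives
$$ \omega_N\le\frac{Ce^\ell}\alpha\sum_{j\ge1}(1+\alpha j)^3e^{-\alpha j}\Big(1+\frac2{\alpha j}\Big)^{1/2}
\le\frac{Ce^\ell}\alpha\sum_{j\ge1}\frac{e^{-\alpha j/2}}{\sqrt{\alpha j}} . $$
The last sum is at most $\alpha^{-1}\int_0^\infty t^{-1/2}e^{-t/2}\,dt$, and the lemma follows. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{chernoff}.} We use the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{tropp}. It states, in particular, that if $l$ matrices are drawn without replacement from a finite family of positive semidefinite $n\times n$ matrices with mean $I$ and norms at most $\kappa$, then their sum has norm at least $2l$ with probability at most $n(e/4)^{l/\kappa}\le ne^{-l/(3\kappa)}$. The family $H^{-1/2}H_iH^{-1/2}$ meets these conditions.

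Let $S_l=\sum_{j\le l}H_{i_j}$ and $l_0=\lceil1/\alpha\rceil\le N$. With the stated probability, $S_l\preceq2lH$ for all $l\ge l_0$, and hence $S_l\preceq2(l+l_0)H$ for all $l$. Put $\pi_{N+1}=0$. Since the $\pi_l$ decrease, summation by parts gives
$$ \sum_j\pi_jH_{i_j}=\sum_l(\pi_l-\pi_{l+1})S_l\preceq2(1+l_0\pi_1)H\preceq10H, $$
where we used $l_0\pi_1\le3(1+\alpha)\le4$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{conditioning}.} Let $A$ be a GOE matrix and let $V$ be a fixed subspace with projector $P$. Write $A$ in an orthonormal basis adapted to $V$; its entries on and above the diagonal are still independent. The products of $A$ with the vectors of $V$ determine exactly the entries outside the block $(I-P)A(I-P)$. That block is independent of them and has mean zero.

Now argue by induction on $s$. Given $\F_s$, the next index $i$ and the next vectors are fixed. The new answer consists of known quantities and of products of the block $(I-P_i)A_i(I-P_i)$ with fixed vectors, or of the whole block if $i$ becomes exhausted. The preceding argument applies to this block within $V_i(s)^\perp$. The other matrices are conditionally independent of $A_i$, so their laws are unchanged. $\Box$

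\end{document}
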